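# ON SOLVABILITY OF QUADRATIC MINIMIZATION PROBLEM UNDER A BANACH NORM CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** For operators $A$, $B$ with closed ranges between Hilbert spaces, $\|Au-f\|$ attains its minimum on the ellipsoid $\|Bu\|\le 1$ for all $f$ exactly when $\operatorname{Ker}A+\operatorname{Ker}B$ is closed or dense. We determine what remains of the necessity of this condition when $B$ takes values in a Banach space. For a separable Hilbert domain and $B$ with closed range, we describe all pairs of kernels that can occur. The spaces $L_p$ ($1<p<\infty$), $L_1$ and $L_\infty$ give three different answers.

*AMS Subject Classification:* Primary 49J27; Secondary 46B20, 47A05

*Key Words:* quadratic functional, minimization, operator range, faces of the unit ball

---

**1.** This paper is concerned with the extremal problem

$$J(u)=\|Au-f\|_F^2\to\inf,\quad u\in U,\tag{1}$$

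on the set

$$U=\{u\in H:\ \|Bu\|_G\le 1\}.\tag{2}$$

The spaces $H$ and $F$ are real Hilbert spaces, $G$ is a real Banach space, and the operators $A:H\to F$, $B:H\to G$ are linear and bounded. We call the problem *solvable* if it has a solution for every $f\in F$.

If $G$ is a Hilbert space, then $U$ is an ellipsoid. For this case Jaćimović, Krnić and Potapov [**1**, Theorem 1], continuing [**2**], proved the following alternative: in a solvable problem, $R(A^*)\cap R(B^*B)=\{0\}$ or $\operatorname{Ker}A+\operatorname{Ker}B$ is closed. If both operators have closed ranges, the problem is solvable exactly when this sum is closed or dense [**1**, Theorems 1, 2]. The intersection of two ellipsoids, which corresponds to a product of two Hilbert spaces with the maximum norm, was studied in [**3**]. We know of no earlier description of the norms for which the alternative holds.

Here we find its exact limits. For arbitrary $B$, it extends to $G$ if and only if all convex subsets of the unit sphere of $G$ are finite-dimensional (Theorem 1). For separable $H$ and $B$ with closed range, the possible pairs of kernels are governed by two invariants of $G$ (Theorem 2). The alternative then holds for $L_p$, $1<p<\infty$, and nothing remains of it for $L_\infty$. For $L_1$ it survives precisely for those pairs for which $B$ is compact on $\operatorname{Ker}A$ (Theorem 3). All possible values of the two invariants occur for norms arbitrarily close to a Hilbert norm (Theorem 4). For $B$ with closed range, none of the counterexamples can be well-posed for all $f$ (Theorem 5).

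We write $R(A)$ for the range of $A$, $\overline M$ for the closure of $M$, and $d(y,M)$ for the distance from $y$ to $M$. The adjoint of $B$ acts from $G^*$ to $H$. The standard basis of $\ell_2$ is $(e_j)$, its linear span is $c_{00}$, and $L_p=L_p[0,1]$. An operator with closed range is called *normally solvable*. A convex subset of the unit sphere of $G$ is called *flat*.

For a pair $(N,K)$ of closed subspaces of $H$, let $P$ be the orthogonal projector onto $K^\perp$, and put $T=P|_N$, $D=R(T)$. Then

$$N+K=K\oplus D,\qquad K^\perp=\overline D\oplus(N+K)^\perp.\tag{3}$$

The pair is *exceptional* if $N+K$ is neither closed nor dense. Its *defect* is $\dim(N+K)^\perp$, and the pair is *compact* if $T$ is compact.

The pair in the Example of [**1**] is exceptional, compact and of defect one. Compact and noncompact exceptional pairs exist for every defect $1,2,\dots,\infty$. To see this, take $K=\{(0,0,b)\}$ and $N=\{(0,\Lambda b,b)\}$ in $Z\times\ell_2\times\ell_2$. Here $Z$ is a Hilbert space of the required dimension, and $\Lambda$ is a compact or noncompact operator with dense nonclosed range.

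We shall use three known facts.

LEMMA 1 (see [**1**]). *The problem (1), (2) is solvable if and only if $AU$ is closed. In that case $U+\operatorname{Ker}A$ is closed. If $A$ is an orthogonal projector, the last condition is also sufficient.*

The first statement is the projection theorem. The others follow from $U+\operatorname{Ker}A=A^{-1}(AU)$ and, for a projector, $AU=(U+\operatorname{Ker}A)\cap R(A)$.

LEMMA 2 [**4**]. *Let $\mu$ be a probability measure and $1\le p<\infty$. A closed subspace of $L_p(\mu)$ contained in $L_\infty(\mu)$ is finite-dimensional.*

LEMMA 3 [**5**]. *If $y$ lies in the $L_2$-closed span of the products of at most $n$ distinct Rademacher functions, then $\|y\|_4\le 3^{n/2}\|y\|_2$. Hence, by Hölder's inequality, $\|y\|_2\le 3^n\|y\|_1$.*

Since $B^*B$ is not defined for a Banach space $G$, we state the conditions of the alternative as

(i) $R(A^*)\cap R(B^*)=\{0\}$,

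(ii) $\operatorname{Ker}A+\operatorname{Ker}B$ is closed.

For a Hilbert space $G$, condition (i) implies the corresponding condition of [**1**]. It holds automatically when the sum of the kernels is dense, so only exceptional pairs can violate both conditions.

THEOREM 1. (a) *If all flat subsets of $G$ are finite-dimensional, then every solvable problem (1), (2) satisfies (i) or (ii).*

(b) *Suppose that $G$ has an infinite-dimensional flat subset and that $H$ is separable. Then every exceptional pair in $H$ is the pair $(\operatorname{Ker}A,\operatorname{Ker}B)$ of a solvable problem (1), (2) that violates both (i) and (ii).*

*Proof.* (a) As in [**1**], we translate a boundary point along the closure of the sum of the kernels. Put $N=\operatorname{Ker}A$, $K=\operatorname{Ker}B$, $L=\overline{N+K}$, and suppose that (i) fails.

A nonzero element of $R(A^*)\cap R(B^*)$ defines a functional that vanishes on $N$ and is bounded on $U$. Hence the closed set $U+N$ differs from $H$ and has a boundary point $y$. This set is invariant under translations by $N+K$, and therefore by $L$. So we may take $y\in U$, and the whole of $y+L$ lies in the boundary of $U+N$. For $C=(y+L)\cap U$ this gives

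$$y+L=C+N.$$

Points with $\|Bu\|<1$ are interior to $U$, so $BC$ is flat and thus finite-dimensional. Consequently $C-y\subseteq K+E$ for some finite-dimensional subspace $E\subseteq L$, and $L=N+K+E$. The addition map $N\times K\to L$ is then a bounded operator whose range has finite codimension. Such a range is closed, which gives (ii).

(b) Let $C$ be an infinite-dimensional flat set. Separating it from the open unit ball, we find $g\in G^*$ with $\|g\|=1$ and $g=1$ on $C$. Choose linearly independent $x_1,x_2,\ldots\in C$ and put $x_0=\sum 2^{-n}x_n$.

On the hyperplane $\{a\in\ell_2:\sum2^{-n}a_n=0\}$ define $Sa=\sum2^{-n}a_nx_n$. This operator is bounded and has infinite rank. For $\|a\|\le1$, the element $x_0+Sa$ is an infinite convex combination of the $x_n$. Restrict $S$ to the orthogonal complement of its kernel, and identify this complement with $\ell_2(\mathbb N^2)$. We obtain an injective operator $S:\ell_2(\mathbb N^2)\to G$ such that

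$$g(x_0)=1,\qquad gS=0,\qquad \|tx_0+Sa\|\le1\quad\text{for }|t|\le1,\ \|a\|\le 1.\tag{4}$$

The inequality follows from the case $t=1$ by symmetry and convexity.

Let $(N,K)$ be exceptional, and fix a unit vector $e\perp N+K$. By (3), $K^\perp=\mathbb Re\oplus\overline D\oplus Z$ for some closed subspace $Z$, and $\overline D$ is infinite-dimensional. Identify $\overline D$ with $\ell_2(\mathbb N^2)$ and $Z$ with a subspace of $\ell_2$. Define the bounded operator

$$\Lambda:\overline D\oplus Z\to\ell_2(\mathbb N^2),\qquad \Lambda(a,z)_{in}=4^{-n}a_{in}+2^{-n}z_i .$$

If $\Lambda(a,z)=0$, then $a_{in}=-2^nz_i$, which forces $z=0$ and $a=0$. Thus $\Lambda$ is injective. Also, $\Lambda\overline D$ is dense in $\ell_2(\mathbb N^2)$, and hence so is $\Lambda D$.

Let $A$ be the orthogonal projector onto $N^\perp$, and put

$$B(te+x+v)=tx_0+S\Lambda x,\qquad x\in\overline D\oplus Z,\ v\in K.$$

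Then $\operatorname{Ker}B=K$ and $B^*g=e=A^*e$, so (i) and (ii) both fail. By (4), the set $U$ lies in the slab $|t|\le1$ and contains all points of this slab with $\|\Lambda x\|\le1$. Since $\Lambda D$ is dense, $U+N=U+D$ is the whole slab. By Lemma 1 the problem is solvable. □

**2.** The operator $B$ just constructed is not normally solvable. We now require normal solvability, as in Theorem 2 of [**1**]. Throughout this section $H$ is separable and infinite-dimensional, and $G$ contains a subspace isomorphic to $\ell_2$. Without the last assumption, every normally solvable $B$ has finite rank and (ii) always holds.

*Definition.* A pair $(N,K)$ is *$G$-admissible* if there is a solvable problem (1), (2) with $\operatorname{Ker}A=N$, $\operatorname{Ker}B=K$ and $B:H\to G$ normally solvable.

By Lemma 1, one can then take for $A$ the orthogonal projector onto $N^\perp$. So it makes no difference whether $A$ is also required to be normally solvable.

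For closed subspaces $M\subseteq Y\subseteq G$ with $Y$ reflexive, put

$$\Gamma=\{y\in Y:\ \|y\|=d(y,M)=1\},\qquad \Phi(y)=\{m\in M:\ \|y+m\|\le1\},\quad y\in\Gamma.$$

The set $\Gamma$ is nonempty if and only if $M\ne Y$. Each set $y+\Phi(y)$ is flat and weakly compact.

LEMMA 4. *Let $V$ be the closed unit ball of $Y$, and let $\Delta$ be a dense linear subspace of $M$. Then $V+\Delta$ is closed if and only if $\Phi(y)+\Delta=M$ for all $y\in\Gamma$.*

*Proof.* By reflexivity, distances to $M$ are attained. Hence $V+M=\{x\in Y:d(x,M)\le1\}$, and this set is the closure of $V+\Delta$. The points with $d(x,M)<1$ belong to $V+\Delta$, because $\Delta$ is dense in $M$. The points with $d(x,M)=1$ are exactly the points $y+m$ with $y\in\Gamma$, $m\in M$. Such a point lies in $V+\Delta$ if and only if $m\in\Phi(y)+\Delta$. □

The next lemma replaces an arbitrary nonclosed operator range by the fixed subspace $c_{00}$.

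LEMMA 5. *Let $T:N\to X$ be a bounded operator between Hilbert spaces, with dense nonclosed range. There is a bounded surjection $Q:X\to\ell_2$, bijective if $T$ is compact, such that for every bounded closed convex set $\Phi\subseteq X$*

$$\Phi+R(T)=X\quad\Longrightarrow\quad Q\Phi+c_{00}=\ell_2.$$

*Proof.* Let $X_\varepsilon$ be the spectral subspace of $(TT^*)^{1/2}$ corresponding to $[0,\varepsilon]$, so that $\|T^*w\|\le\varepsilon\|w\|$ on $X_\varepsilon$. The operator $(TT^*)^{1/2}$ is injective and not bounded below. Hence $X_\varepsilon$ is infinite-dimensional for every $\varepsilon>0$.

Choose an orthonormal sequence $(w_j)$ such that each $X_\varepsilon$ contains all but finitely many of its terms. If $T$ is compact, take an orthonormal basis of eigenvectors of $TT^*$. Put $Qx=(\langle x,w_j\rangle)_j$.

Suppose that $\Phi+R(T)=X$. The weakly compact sets $\Phi+\{Tv:\|v\|\le n\}$ cover $X$. By Baire's theorem, one of them contains a ball, with centre $x$ and radius $r>0$, say. Take $\varepsilon=r/(2n)$, and choose $j_0$ with $w_j\in X_\varepsilon$ for $j>j_0$. Let $\Pi$ be the orthogonal projector onto the closed span of these $w_j$. For every unit vector $w\in R(\Pi)$,

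$$\sup_{m\in\Phi}\langle w,m\rangle\ge\langle w,x\rangle+r-n\|T^*w\|\ge\langle w,x\rangle+r/2 .$$

By the separation theorem, the closed convex set $\Pi\Phi$ contains a ball of $R(\Pi)$. Hence $Q\Phi+c_{00}$ has an interior point. This set is invariant under translations by the dense subspace $c_{00}$, so it equals $\ell_2$. □

*Definition.* Let $k\in\{1,2,\dots,\infty\}$. A *system of order $k$* in $G$ is a triple $(Y,M,Q)$ with the following properties: $M\subset Y$ are closed subspaces of $G$, the space $Y$ is isomorphic to $\ell_2$, $\dim Y/M=k$, and $Q:M\to\ell_2$ is a bounded linear surjection such that

$$Q\Phi(y)+c_{00}=\ell_2\quad\text{for all }y\in\Gamma.\tag{5}$$

We denote by $I_1(G)$ the set of orders of all systems, and by $I_0(G)$ the set of orders of the systems with bijective $Q$.

Condition (5) certainly holds if each $Q\Phi(y)$ contains a ball. Replacing $Y$ by the sum of $M$ and a finite-dimensional subspace lowers the order to any smaller positive value. Therefore $I_0(G)\subseteq I_1(G)$ are initial segments, possibly empty, of $\{1,2,\dots,\infty\}$.

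THEOREM 2. *Every nonexceptional pair is $G$-admissible. A compact exceptional pair of defect $k$ is $G$-admissible if and only if $k\in I_0(G)$. A noncompact exceptional pair of defect $k$ is $G$-admissible if and only if $k\in I_1(G)$.*

*Proof.* The normally solvable operators with kernel $K$ are the operators $B=\Theta P$, where $\Theta$ is an isomorphism of $K^\perp$ onto a subspace $Y\subseteq G$. Put $M=\Theta\overline D$. We have $U+N=B^{-1}(V+\Theta D)$, and this set is closed if and only if $V+\Theta D$ is closed. By Lemmas 1 and 4, the pair is admissible if and only if $\Theta$ can be chosen so that

$$\Phi(y)+\Theta D=M\quad\text{for all }y\in\Gamma.\tag{6}$$

For a nonexceptional pair, $\Theta D=M$ or $\Gamma=\emptyset$, so any $\Theta$ will do.

Let the pair be exceptional, of defect $k$. If (6) holds, apply Lemma 5 to $T:N\to\overline D$. Then $(Y,M,Q\Theta^{-1})$ is a system of order $k$, and its operator is bijective if $T$ is compact. This proves necessity.

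Conversely, let $(Y,M,Q)$ be a system of order $k$, with $Q$ bijective if the pair is compact. In the compact case put $D_0=\{0\}$.

In the noncompact case, $D$ contains a closed infinite-dimensional subspace $D_0$ (see [**6**]). One may take the spectral subspace of $(TT^*)^{1/2}$ for $(\varepsilon,\infty)$, with $\varepsilon$ small. In this case we also replace $Q$ by the operator $m\mapsto((Qm)_{2j})_j$. This preserves (5) and surjectivity, and makes $\operatorname{Ker}Q$ infinite-dimensional.

In both cases $\dim D_0=\dim\operatorname{Ker}Q$. Moreover, $D=D_0\oplus D_1$, where $D_1=D\cap D_0^\perp$ is not closed. By orthogonalization, choose an orthonormal basis $(w_j)_{j\ge1}$ of $\overline{D_1}$ consisting of elements of $D_1$. Since $Y$ is isomorphic to $\ell_2$, we have decompositions into closed subspaces

$$K^\perp=D_0\oplus\overline{D_1}\oplus(N+K)^\perp,\qquad Y=\operatorname{Ker}Q\oplus M_1\oplus Y_1,$$

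where $M=\operatorname{Ker}Q\oplus M_1$ and $\dim Y_1=k$. Let $\Theta$ map each summand isomorphically onto the corresponding one, with $\Theta w_j=(Q|_{M_1})^{-1}e_j$. Then $\Theta\overline D=M$ and $\Theta D\supseteq Q^{-1}(c_{00})$. Hence (5) implies (6). □

Thus the admissibility of an exceptional pair depends only on its defect and on whether it is compact. For instance, the rate at which the angles between $N$ and $K$ tend to zero plays no part.

To compute $I_0(G)$ we need one more lemma. By a *disc* we mean a set $x+\{s\in X:\|s\|\le r\}$, where $r>0$ and $X$ is a closed infinite-dimensional subspace.

LEMMA 6. *If $(Y,M,Q)$ is a system with bijective $Q$, then $\Phi(y)$ contains a disc for every $y\in\Gamma$.*

*Proof.* Identify $M$ with $\ell_2$ by means of $Q$. By (5) and Baire's theorem, one of the closed sets $\Phi(y)+\sum_{j\le n}[-n,n]e_j$ contains a ball. We remove the segments one at a time, using the following claim: if $\Psi$ is bounded, closed and convex, and $\Psi+\mathbb Re$ contains a disc, then $\Psi$ contains a disc.

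To prove the claim, we may assume that the disc is centred at $0$. Passing to a hyperplane of its subspace $X$, we may also assume that $X\perp e$. On an open ball $O$ of $X$ contained in the disc, define

$$\alpha(s)=\min\{t:s+te\in\Psi\},\qquad\beta(s)=\max\{t:s+te\in\Psi\}.$$

These functions are bounded, $\alpha$ is convex and $\beta$ is concave, so both are continuous. If $\alpha(s)<\beta(s)$ for some $s$, then $\Psi$ contains a nonempty open subset of $X\oplus\mathbb Re$. Otherwise $\alpha=\beta$ is the restriction of a continuous affine function on $X$, and its graph over $O$ contains a disc. □

THEOREM 3. *Let $N$, $K$ be closed subspaces of a separable Hilbert space.*

(a) *For $1<p<\infty$, the pair $(N,K)$ is $L_p$-admissible if and only if $N+K$ is closed or dense.*

(b) *The pair is $L_1$-admissible if and only if $N+K$ is closed, or $N+K$ is dense, or the pair is noncompact.*

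(c) *Every pair is $L_\infty$-admissible.*

*Proof.* All these spaces contain copies of $\ell_2$, so Theorem 2 applies.

(a) The norm of $L_p$ is strictly convex. Hence $\Phi(y)=\{0\}$ always, and $I_1(L_p)=\emptyset$.

(c) The space $L_\infty$ contains every separable Banach space isometrically. In particular, it contains $Y=\ell_2\times\ell_2$ with the norm $\max(\|a\|,\|b\|)$. For $M=\{0\}\times\ell_2$, every $\Phi(y)$ is a ball of $M$. Hence $\infty\in I_0(L_\infty)$.

(b) We must show that $I_0(L_1)=\emptyset$ and $\infty\in I_1(L_1)$.

If $I_0(L_1)\ne\emptyset$, then by Lemma 6 the unit sphere of $L_1$ contains a disc $y+\{x\in X:\|x\|_1\le r\}$. For these $x$,

$$2\|y\|_1=\|y+x\|_1+\|y-x\|_1=2\int_0^1\max(|x|,|y|)\,dt,$$

so $|x|\le|y|$ almost everywhere. Thus $x\mapsto x/y$ maps $X$ isometrically onto a subspace of $L_1(|y|\,dt)$ consisting of bounded functions. This contradicts Lemma 2.

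We now construct a system of infinite order. Label the Rademacher functions as $s_i$ and $r_{ij}$, where $i,j\in\mathbb N$. Let $Z$ be the $L_2$-closed span of the $s_i$. Let $M$ be the $L_2$-closed span of all products of one function $s_i$ with one or two distinct functions from the family $(r_{lj})$. By Lemma 3, the norms of $L_1$ and $L_2$ are equivalent on $Y=Z\oplus M$. So $Y$ is a closed subspace of $L_1$ isomorphic to $\ell_2$, and $\dim Y/M=\infty$.

The conditional expectation with respect to the $s_i$ is a contraction in $L_1$ that fixes $Z$ and annihilates $M$. Therefore

$$d(z+m,M)=\|z\|_1,\qquad z\in Z,\ m\in M.\tag{7}$$

Define $Q:M\to\ell_2$ by

$$(Qm)_j=\sum_{l=1}^\infty2^{-l}\int_0^1m\,s_l\,r_{lj}\,dt .$$

Bessel's inequality gives $\|Qm\|\le\|m\|_2\le27\|m\|_1$.

Let $y=z+m_0\in\Gamma$, where $z=\sum z_ls_l$. By (7), $\|z\|_1=1$, so $z_i\ne0$ for some $i$. For $a\in\ell_2$ with $\|a\|\le1$, put

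$$\rho=\sum_ja_jr_{ij},\qquad h=\rho+\sum_{j<n}a_ja_nr_{ij}r_{in}.$$

The function $1+h$ is the Riesz product $\prod_j(1+a_jr_{ij})$ cut off at degree two. It has mean value one, and it is nonnegative because

$$1+h=\tfrac12(1+\rho)^2+\tfrac12(1-\|a\|^2).$$

Since $z$ and $h$ are independent, we have $zh\in M$ and $\|z+zh\|_1=\|z\|_1\|1+h\|_1=1$. In other words, $zh-m_0\in\Phi(y)$. Finally, $Q(zh)=2^{-i}z_ia$, so $Q\Phi(y)$ contains a ball of radius $2^{-i}|z_i|$. It follows that $Q$ is surjective and that (5) holds. □

The proof of (c) also shows that, for the intersection of two ellipsoids, solvability places no restriction on the pair formed by $\operatorname{Ker}A$ and the common kernel of the two constraints.

Upper bounds for the order of a system come from the next lemma. For $g\in G^*$ of norm one, the *face of $g$* is the set $\{x\in G:\|x\|=g(x)=1\}$.

LEMMA 7. *Let $\Sigma$ be a linear subspace of $G^*$ containing every norm-one functional whose face is infinite-dimensional. Then every $k\in I_1(G)$ satisfies $k\le\dim\Sigma$, and $k<\infty$ if $\Sigma$ has a countable algebraic basis. The same conclusions hold for $k\in I_0(G)$ if $\Sigma$ contains every norm-one functional whose face contains a disc.*

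*Proof.* Let $(Y,M,Q)$ be a system of order $k$, and let $\psi\in Y^*$ have norm one and vanish on $M$. By reflexivity, $\psi(y)=1$ for some unit vector $y\in Y$, and then $y\in\Gamma$. If $g\in G^*$ is a norm-one extension of $\psi$, its face contains $y+\Phi(y)$. This set is infinite-dimensional by (5), and it contains a disc if $Q$ is bijective. Hence $g\in\Sigma$.

Thus the $k$-dimensional Banach space $(Y/M)^*$ lies in a linear image of $\Sigma$. It remains to recall that no Banach space has countably infinite algebraic dimension. □

*Example.* Let $G=\mathbb R^n\times\ell_2$ with the norm $\max(|t_1|,\dots,|t_n|,\|b\|)$. Then (2) is the intersection of an ellipsoid with the polyhedron $|\langle c_i,u\rangle|\le1$, $i=1,\dots,n$. A functional with nonzero $\ell_2$-component has a finite-dimensional face, so Lemma 7 applies with $\dim\Sigma=n$. On the other hand, for $Y=G$ and $M=\{0\}\times\ell_2$, all the sets $\Phi(y)$ are balls of $M$. Hence an exceptional pair is $G$-admissible if and only if its defect is at most $n$.

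We next show that Theorem 2 cannot be simplified: the inclusion $I_0(G)\subseteq I_1(G)$ is the only relation between the two segments.

THEOREM 4. *Let $I\subseteq I'$ be initial segments of $\{1,2,\dots,\infty\}$, possibly empty, and let $\varepsilon>0$. On a separable Hilbert space there is a norm, $(1+2\varepsilon)$-equivalent to the original one, such that the resulting space $G$ has $I_0(G)=I$ and $I_1(G)=I'$.*

*Proof.* For $j\ge1$, put $Z_j=\ell_2$ if $\infty\in I$, and $Z_j=\operatorname{span}\{e_i:i\in I,\ i\le j\}$ otherwise. Define $Z_j'\supseteq Z_j$ from $I'$ in the same way. Let $\Lambda_j$ be the diagonal operator on $\ell_2$ with $\Lambda_je_i=0$ if $e_i\in Z'_j$, and $\Lambda_je_i=2^{-i}e_i$ otherwise.

Let $W_0$ be the unit ball of the Hilbert space $\ell_2\times L_2$, and put

$$W_j=W_0\cap(Z_j^\perp\times L_2),\qquad W_j'=\{(\Lambda_j\xi,x):\ \|\xi\|^2+(\|x\|_2+\|x\|_\infty)^2\le1\}.$$

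These are symmetric, convex, weakly compact subsets of $W_0$. Hence the set

$$W=W_0+\varepsilon\sum_{j\ge1}2^{-j}(W_j+W'_j)\tag{8}$$

is symmetric, convex and weakly compact, and $W_0\subseteq W\subseteq(1+2\varepsilon)W_0$. Let $G$ be $\ell_2\times L_2$ with unit ball $W$.

Let $k\in I$. Choose $j$ with $\dim Z_j\ge k$, and take $Y=G$, $M=Z_j^\perp\times L_2$. By (8), each $\Phi(y)$ contains a translate of $\varepsilon2^{-j}W_j$, which has interior points in $M$. Any isomorphism $Q:M\to\ell_2$ therefore gives a system, and $k\in I_0(G)$.

Let $k\in I'$. Choose $j$ with $\dim Z'_j\ge k$, and take $Y=G$, $M=(Z'_j)^\perp\times L_2$. Let $Q(\xi,x)$ be the sequence of Rademacher coefficients of $x$. By Lemma 3 and the Hahn–Banach theorem, every $a\in\ell_2$ is the sequence of Rademacher coefficients of a function $x$ with $\|x\|_\infty\le3\|a\|$. Hence $QW'_j$ contains a ball. Each $\Phi(y)$ contains a translate of $\varepsilon2^{-j}W_j'$, so $k\in I_1(G)$.

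For the opposite inclusions, put $\Sigma=\bigcup_jZ_j\times\{0\}$ and $\Sigma'=\bigcup_jZ_j'\times\{0\}$, regarded as spaces of functionals. The face of a norm-one functional $g$ is the sum, as in (8), of the sets on which $g$ attains its maximum over the summands.

For $W_0$ this set is a point. For $W_j$ it is a point unless $g\in Z_j\times\{0\}$. The set $W'_j$ is a linear image of the unit ball of a strictly convex norm on $\ell_2\times L_\infty$. So here, too, we get a point unless $g$ vanishes on $W'_j$, that is, unless $g\in Z'_j\times\{0\}$. Thus the face of any $g\notin\Sigma'$ is a point, and Lemma 7 gives $I_1(G)\subseteq I'$.

If $g\notin\Sigma$, its face lies in a translate of $\varepsilon C$, where

$$C=\{(\xi,x):\ |\xi_i|\le2^{-i}\text{ for all }i,\ \|x\|_\infty\le1\}.$$

Suppose that $C$ contains a disc, with subspace $X$. Then the map $(\xi,x)\mapsto\xi$ is compact on $X$. Hence the map $(\xi,x)\mapsto x$ is bounded below on a closed subspace of finite codimension in $X$. The image of this subspace is a closed infinite-dimensional subspace of $L_2$ contained in $L_\infty$, which contradicts Lemma 2. So the face of $g$ contains no disc, and Lemma 7 gives $I_0(G)\subseteq I$. □

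**3.** We finally ask whether the problems constructed in Section 2 can be well-posed. Recall that the problem (1), (2) with a given $f$ is *well-posed in the sense of Tikhonov* if its solution set $U_*$ is nonempty and $d(u_n,U_*)\to0$ for every minimizing sequence $(u_n)$ in $U$. In contrast with solvability, the answer does not depend on the norm of $G$.

THEOREM 5. *Let $G$ be any Banach space and let $B$ be normally solvable. If the problem (1), (2) with $f=0$ is well-posed in the sense of Tikhonov, then $\operatorname{Ker}A+\operatorname{Ker}B$ is closed.*

*Proof.* Put $N=\operatorname{Ker}A$ and $K=\operatorname{Ker}B$, so that $U_*=U\cap N$. Suppose that $D$ is not closed. Then there are unit vectors $w_n\in\overline D$ with $0<\varepsilon_n=\|T^*w_n\|\to0$.

Since $B$ is normally solvable, the closed convex set $U\cap\overline D$ is bounded. Let $m_n$ maximize $\langle w_n,\cdot\rangle$ on it, and choose $v_n\in N$ with

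$$\|Tv_n-m_n-2\varepsilon_nw_n\|\le\varepsilon_n .$$

Put $u_n=v_n-Tv_n+m_n$. As $v_n-Tv_n\in K$, we have $u_n\in U$. Moreover, $\|u_n-v_n\|\le3\varepsilon_n$, so $Au_n\to0$ and the sequence $(u_n)$ is minimizing.

If $v\in U_*$, then $Tv\in U\cap\overline D$, and therefore

$$\varepsilon_n\|v_n-v\|\ge\langle w_n,Tv_n-Tv\rangle\ge\langle w_n,Tv_n-m_n\rangle\ge\varepsilon_n .$$

Thus $d(u_n,U_*)\ge1-3\varepsilon_n$, and the problem is not well-posed. □
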